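\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{float}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\Dia}{\Diamond}
\newcommand{\cond}{\triangleright}
\newcommand{\lit}{\operatorname{lit}}
\newcommand{\up}{{\uparrow}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cFT}{\mathcal{FT}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gOr}{\mathrm{Or}}
\newcommand{\gAnd}{\mathrm{And}}
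\newcommand{\gMaj}{\mathrm{Maj}}
\newcommand{\gStar}{\mathrm{Star}}

\begin{document}
\title{Uniform Lyndon Interpolation for Monotone Non-iterative Modal Logics
and Their Conditional Versions: A Complete Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The monotone modal logic $\mathsf{M}$ has continuum many non-iterative
extensions, that is, extensions by axioms without nested modalities. It is
shown that exactly $87$ of the consistent ones have uniform Lyndon
interpolation, and that the other consistent ones do not even have Lyndon
interpolation. The $87$ logics are axiomatized explicitly. Every non-iterative
extension of $\mathsf{M}$ has a conditional version, in which the axioms are
imposed on the consequent of the conditional. With antecedents counted as
negative positions, exactly $37$ consistent conditional versions have uniform
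Lyndon interpolation, and again the others lack Lyndon interpolation. The
conditional versions of all $87$ logics have uniform interpolation. This extends
to a complete classification the results of Akbar Tabatabai, Iemhoff and Jalali
on $\mathsf{M}$, $\mathsf{MN}$, $\mathsf{MC}$, $\mathsf{K}$, their conditional
versions, and $\mathsf{CKCEM}$.\\

\noindent\textbf{keywords.} monotone modal logics, non-iterative logics,
conditional logics, uniform Lyndon interpolation, amalgamation.
\end{abstract}

\section{Introduction}
A uniform interpolant of a formula serves at once for all the consequences of
that formula that share a given vocabulary with it. A Lyndon interpolant
preserves the polarities of the shared variables. Kurahashi \cite{Kurahashi}
combined the two requirements in the uniform Lyndon interpolation property
(ULIP) and established it for several normal modal logics, among them
$\mathsf{K}$, $\mathsf{KD}$ and $\mathsf{KT}$. ULIP implies both uniform
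interpolation (UIP) and Lyndon interpolation (LIP). For a property of this kind
one would like to know all the logics in a natural family that have it, as one
knows from Maksimova's work \cite{Maksimova} the seven consistent
superintuitionistic logics with Craig interpolation.\\

The family considered here consists of the extensions of the least monotone
modal logic $\mathsf{M}$ by axioms of modal depth at most one. Following Lewis
\cite{Lewis}, such logics are called \emph{non-iterative}. There are continuum
many of them, and they include all combinations of the usual axioms $C$, $N$,
$P$, $D$ and $T$ over $\mathsf{M}$, the logics of bounded alternativity and the
weakly aggregative logics. Each logic $L$ of the family has a conditional
version $L^{\cond}$, in which the operator $\gamma\cond(\cdot)$ obeys $L$ for
every antecedent $\gamma$. For instance, $\mathsf{K}^{\cond}$ is $\mathsf{CK}$.\\

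Using sequent calculi, Akbar Tabatabai, Iemhoff and Jalali \cite{AIJ} proved
ULIP for $\mathsf{E}$, $\mathsf{EN}$, $\mathsf{M}$, $\mathsf{MN}$,
$\mathsf{MC}$, $\mathsf{K}$, their six conditional versions and
$\mathsf{CKID}$. They also showed that $\mathsf{CKCEM}$ has UIP and lacks ULIP.
UIP for $\mathsf{M}$ is due to Santocanale and Venema \cite{SV}. Seifan,
Schr\"oder and Pattinson \cite{SSP} derived UIP for rank-one logics with finitely
many modalities from a one-step interpolation property, which they related to
the preservation of surjective weak pullbacks. Recently, Dvorkin
\cite{Dvorkin1,Dvorkin2} proved LIP for the extensions of $\mathsf{M}$ by
variable-free formulas and formulas $\alpha(p)\to\Dia p$ with $\alpha$ positive.
He also gave an amalgamation property that is sufficient for LIP in monotone
logics and necessary in normal ones. Some failures inside our family are known
as well: Craig interpolation holds for $\mathsf{Alt}_2$ but not for
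$\mathsf{Alt}_3$ (see \cite{CKW,KWZ}), and it fails for the weakly aggregative
logics $\mathbb{K}_n$ with $n\geq2$ \cite{LWD}. To our knowledge, no
classification for the family has been given.\\

We show that exactly $87$ consistent logics of the family have ULIP
(Theorem~\ref{MainModal}) and that exactly $37$ consistent conditional versions
have it (Theorem~\ref{MainCond}). In both cases ULIP turns out to be equivalent
to LIP. The $87$ logics include, for example, the extensions of $\mathsf{M}$ by
any one of
\[
\Box p\to p,\qquad \Box p\to\Dia p,\qquad \Box p\leftrightarrow\Dia p,\qquad
\Box p\wedge\Box q\to\Dia(p\wedge q),
\]
as well as $\mathsf{Alt}_2$. The conditional versions of all $87$ have UIP, so
$\mathsf{CKCEM}$ is one of $50$ among them that have UIP without LIP. Eight of
the thirteen logics shown to have ULIP in \cite{AIJ} fall under our theorems.
The other five are outside their scope: $\mathsf{E}$, $\mathsf{EN}$,
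$\mathsf{CE}$ and $\mathsf{CEN}$ are not monotone, and $\mathsf{CKID}$ is not the
conditional version of a modal logic. We do not classify the logics with Craig
interpolation or with UIP.\\

The method is semantic. A logic of the family is determined by a class of finite
monotone Boolean functions that is closed under minors in the sense of
\cite{Pippenger}, and interpolation becomes a problem of amalgamating two such
functions along a relation. The passage from amalgamation to interpolation
adapts known ideas: the one-step approach of \cite{SSP}, layered bisimulations
\cite{Visser,Kurahashi}, and the bisimulation products of Marx \cite{Marx} and
Hansen \cite{Hansen}, which Dvorkin applied to LIP. The main work lies in the
converse. We show that LIP allows neighbourhoods to be shrunk in a controlled
way, and that a few functions of at most three variables then generate the whole
class.\\

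Section~\ref{Prelim} introduces the logics and their semantics, and
Section~\ref{Class} states the classification. The positive results are proved
in Section~\ref{Positive} and the negative ones in Section~\ref{Negative}.

\section{Preliminaries}\label{Prelim}
Formulas are built from variables by $\wedge,\vee,\to,\bot$ and either $\Box$
(the modal language) or $\cond$ (the conditional language). The symbols $\neg$,
$\top$ and $\Dia=\neg\Box\neg$ are abbreviations. The \emph{depth} of a formula
is the maximal nesting of $\Box$ or $\cond$ in it. For a set $Q$ of literals,
$\neg Q$ is the set of the opposite literals. The polarities in a formula are
recorded by a set of literals: $\lit(p)=\{p\}$, $\lit(\bot)=\varnothing$,
$\lit(\Box\phi)=\lit(\phi)$, and
\begin{align*}
\lit(\phi\wedge\psi)=\lit(\phi\vee\psi)&=\lit(\phi)\cup\lit(\psi),\\
\lit(\phi\to\psi)=\lit(\phi\cond\psi)&=\neg\lit(\phi)\cup\lit(\psi).
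\end{align*}
These are the polarities of \cite{AIJ}. We call $\phi$ a \emph{$Q$-formula} if
$\lit(\phi)\subseteq Q$.

\begin{definition}
A logic has \emph{LIP} if, whenever $\vdash\phi\to\psi$, there is a
$(\lit(\phi)\cap\lit(\psi))$-formula $\theta$ with $\vdash\phi\to\theta$ and
$\vdash\theta\to\psi$. It has \emph{ULIP} if for every $\phi$ and
$Q\subseteq\lit(\phi)$ there is a $Q$-formula $\theta$ such that
\begin{description}
\item[$(i)$] $\vdash\phi\to\theta$, and
\item[$(ii)$] $\vdash\theta\to\psi$, whenever $\vdash\phi\to\psi$ and
$\lit(\phi)\cap\lit(\psi)\subseteq Q$.
\end{description}
\emph{UIP} is defined as ULIP, with $Q=\neg Q$ and with $\lit\cup\,\neg\lit$ in
place of $\lit$.
\end{definition}

This is equivalent to the definition in \cite{AIJ}, since literals can be
eliminated one at a time and the universal interpolants are obtained from the
existential ones by negation. Clearly ULIP implies LIP.

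\subsection{Non-iterative modal and conditional logics}
For a set $\Gamma$ of modal formulas, $\mathsf{M}+\Gamma$ is the least set that
contains $\Gamma$, the tautologies and $\Box(p\wedge q)\to\Box p$, and is closed
under modus ponens, substitution and replacement of equivalents. It is a
\emph{monotone non-iterative logic} if $\Gamma$ can be chosen to consist of
formulas of depth at most one. \emph{From now on, $L$ is such a logic.}

Given a theorem of $L$ of depth at most one, take a new variable $r$ and replace
each $\Box\alpha$ by $r\cond\alpha$. The \emph{conditional version} $L^{\cond}$
is the closure of these formulas and the tautologies under modus ponens,
substitution and replacement of equivalents in both arguments of $\cond$. The
logics $\mathsf{CM}$, $\mathsf{CMN}$, $\mathsf{CMC}$, $\mathsf{CK}$ and
$\mathsf{CKCEM}$ of \cite{AIJ} are the conditional versions of $\mathsf{M}$,
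$\mathsf{MN}$, $\mathsf{MC}$, $\mathsf{K}$ and $\mathsf{K}+(\Dia p\to\Box p)$.

We write $\Box_\gamma\alpha$ for $\gamma\cond\alpha$ and $\Dia_\gamma\alpha$ for
$\neg(\gamma\cond\neg\alpha)$. Thus
\begin{equation}\label{Polarity}
\lit(\Box_\gamma\alpha)=\lit(\neg\gamma)\cup\lit(\alpha),\qquad
\lit(\Dia_\gamma\alpha)=\lit(\gamma)\cup\lit(\alpha).
\end{equation}
An \emph{index} of $L^{\cond}$ is a class $c=[\gamma]$ of provably equivalent
formulas, and we also write $\Box_c$, $\Dia_c$ for $\Box_\gamma$,
$\Dia_\gamma$. The logic $L$ itself has a single index, which we omit.

\subsection{Games and models}
\begin{definition}
A \emph{game} is a triple $(X,o,f)$, often written $f$, where $X$ is a finite
set, $o\in X$ is the \emph{base}, and $f$ is an upward closed family of subsets
of $X$. Put
\[
f^{\Box}=f,\qquad f^{\Dia}=\{A\subseteq X: X\setminus A\notin f\}.
\]
The symbols $\Box$ and $\Dia$ are the two \emph{sorts}, and $\bar s$ is the sort
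other than $s$. The members of $f^s$ are the \emph{$s$-sets}. A set of both sorts
is \emph{decisive}. The \emph{minor} of $f$ along a map $\pi:X\to Z$ to a finite
set is the game $(Z,\pi(o),\pi f)$, where $\pi f=\{A:\pi^{-1}A\in f\}$.
\end{definition}

A set is an $s$-set iff it meets every $\bar s$-set. We regard a game on $X$ as
a game on any larger finite set by taking its minor along the inclusion. Minors
will be recognized by the following observation. If $t$ is a game on $Z$ and
$\pi:X\to Z$ preserves the base, then
\begin{equation}\label{Recognize}
\pi f=t\quad\text{iff}\quad\pi^{-1}A\in f^s\text{ for both sorts $s$ and all }A\in t^s.
\end{equation}
Indeed, the condition for $\Box$ says that $t\subseteq\pi f$, and the condition
for $\Dia$ says that $\pi f\subseteq t$.

Let $\zero$ be the class of games with no $\Box$-set and $\one$ the class of
games with no $\Dia$-set. All other games are \emph{proper}. In a proper game the
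whole set is decisive and the empty set has neither sort. Any two games in
$\zero$ are minors of each other, and the same holds for $\one$. For
$E\subseteq X$, let $\up E$ be the family of its supersets. Every game
$(X,o,\up\{o\})$ is a minor of every proper game.

Given a valuation on $X$, a formula of depth at most one is evaluated in
$(X,o,f)$ as follows: variables outside boxes are read at $o$, and $\Box\alpha$ is
true iff the truth set $[\![\alpha]\!]$ is in $f$. The formula is \emph{valid}
in the game if it is true under all valuations. Validity is inherited by minors.
Let $\cG(L)$ be the class of games that validate all theorems of $L$ of depth at
most one, and let $\cP(L)$ be the class of proper games in $\cG(L)$. Both are
closed under minors, and $\cG(L)$ is the union of $\cP(L)$ with none, one or
both of $\zero$ and $\one$.

A \emph{model} of $L$ or $L^{\cond}$ consists of a finite nonempty set $W$, a
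valuation on $W$, and a game $(W,w,N_c(w))\in\cG(L)$ for every $w\in W$ and every
index $c$. The formula $s_c\alpha$ is true at $w$ iff
$[\![\alpha]\!]\in N_c(w)^s$. For modal logics, the next lemma goes back to Lewis
\cite{Lewis}.

\begin{lemma}\label{Completeness}
\begin{description}
\item[$(i)$] $L$ and $L^{\cond}$ are sound for their models, and a consistent
formula with $n$ subformulas has a model with at most $2^n$ points. In
particular, $\cG(L)$ determines $L$.
\item[$(ii)$] If $L=\mathsf{M}+\Gamma$, with $\Gamma$ of depth at most one, then
$\cG(L)$ is the class of games that validate $\Gamma$.
\end{description}
\end{lemma}
\begin{proof}
$(i)$ Substitution instances of the axioms are true everywhere in a model. The
other rules preserve this property of theorems, because provably equivalent
antecedents have the same index. Conversely, let $\phi$ be consistent. Let $W$ be
the set of consistent conjunctions that contain, for each subformula of $\phi$,
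either it or its negation. Extend each $w\in W$ to a maximal consistent set
$\Gamma_w$, make $p$ true at $w$ iff $p\in\Gamma_w$, and put
$N_c(w)=\{A:\Box_c\bigvee A\in\Gamma_w\}$. The members of $W$ are pairwise
inconsistent and their disjunction is provable. Hence a formula of depth at most
one is true in $(W,w,N_c(w))$ under a valuation $v$ iff its instance under
$p\mapsto\bigvee v(p)$, $\Box\mapsto\Box_c$ belongs to $\Gamma_w$. So this game is
in $\cG(L)$. Each subformula $\alpha$ of $\phi$ is equivalent to
$\bigvee\{w:\alpha\in\Gamma_w\}$, and it follows by induction that $\alpha$ is
true at $w$ iff $\alpha\in\Gamma_w$.

$(ii)$ Let $(X,o,f)$ validate $\Gamma$. Put $N(o)=f$, and for $x\neq o$ let $N(x)$
be the minor of $f$ along the constant map $X\to X$ with value $x$. All these
games validate $\Gamma$. Thus all theorems of $L$ are true at $o$ under every
valuation, and $f\in\cG(L)$. The other inclusion is trivial.
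\end{proof}

The \emph{dual} of $(X,o,f)$ is $(X,o,f^{\Dia})$. The dual $\phi^d$ of a formula
is obtained by replacing, recursively, $\Box\alpha$ by $\Dia\alpha$ and
$\Box_\gamma\alpha$ by $\Dia_{\neg\gamma}\alpha$. This preserves $\lit$ and is an
involution up to equivalence. It takes $L$ to a logic $L^d$ with
$\cG(L^d)=\cG(L)^d$, and it takes $L^{\cond}$ to $(L^d)^{\cond}$. So the
interpolation properties are invariant under duality. Note that
$\zero^d=\one$.

By \emph{labels} for a finite nonempty set $X$ we mean satisfiable propositional
formulas $\delta_x$, $x\in X$, exactly one of which is true under each
assignment. For any formulas $\xi_x$ we write $\xi_A=\bigvee_{x\in A}\xi_x$.

\begin{remark}
There are continuum many monotone non-iterative logics. For $n\geq3$, let $t_n$
be a game on $n$ points whose $\Box$-sets are those with at least two elements.
If $\pi t_n=t_m$, then every fibre of $\pi$ has at most one element and any two
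fibres together have at least two, so $n=m$. By \eqref{Recognize}, the formula
$\kappa_m=\neg(\delta_o\wedge\bigwedge_s\bigwedge_{A\in t_m^s}s\,\delta_A)$ fails
in exactly the games that have $t_m$ as a minor. By Lemma~\ref{Completeness},
different sets of formulas $\kappa_m$ axiomatize different logics.
\end{remark}

\section{The Classification}\label{Class}
We need the following axioms. Next to each is the condition under which it is
valid in a proper game.
\begin{center}
\small
\begin{tabular}{lll}
$(C)$ & $\Box p\wedge\Box q\to\Box(p\wedge q)$ & $f=\up E$ for some $E$\\
$(T)$ & $\Box p\to p$ & every $\Box$-set contains the base\\
$(J)$ & $\Box p\wedge\Box q\to\Dia(p\wedge q)$ & any three $\Box$-sets have a common point\\
$(D_1)$ & $\Box p\to\Dia p$ & no two $\Box$-sets are disjoint\\
$(D_2)$ & $\Box(p\wedge q)\wedge\Box(p\wedge\neg q)\to\Dia p$ & no three $\Box$-sets are pairwise disjoint
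\end{tabular}
\end{center}
Let $(D_\infty)$ be $\top$. The \emph{basic classes} are the $21$ classes of
proper games defined in Figure~\ref{Basic}, where a dual class is defined by the
dual axioms. Note that $\cF_i$ consists of the games $\up E$ with
$1\leq|E|\leq i$, and $\cI$ of the games $(X,o,\up\{o\})$. The list is closed
under duality.

\begin{figure}[H]
\begin{center}
\begin{tabular}{llc}
class & axioms & number\\ \hline
$\cD_{i,j}$, for $i,j\in\{1,2,\infty\}$ & $D_i,\ D_j^d$ & 9\\
$\cJ$ and its dual & $J$ & 2\\
$\cF_\infty$ and its dual & $C$ & 2\\
$\cF_2$ and its dual & $C,\ D_2^d$ & 2\\
$\cF_1$ & $C,\ D_1^d$ & 1\\
$\cT$ and its dual & $T$ & 2\\
$\cFT$ and its dual & $C,\ T$ & 2\\
$\cI$ & $T,\ T^d$ & 1
\end{tabular}
\end{center}
\caption{The basic classes}\label{Basic}
\end{figure}

Some games will occur repeatedly. In $\gOr_n$ the $\Box$-sets are the nonempty
subsets of an $n$-element set, and $\gAnd_n$ is its dual. In $\gMaj$ they are the
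subsets of size at least two of a three-element set. The game $\gStar_n$ has the
points $a,b_1,\dots,b_n$, the base $a$ and the minimal $\Box$-sets $\{a,b_i\}$.
Its minimal $\Dia$-sets are $\{a\}$ and $\{b_1,\dots,b_n\}$. The basic classes
are distinct: any two are separated by one of $\gOr_2$, $\gOr_3$, $\gStar_2$,
their duals, $\gMaj$ and $(\{o,x\},o,\up\{x\})$.

\begin{theorem}\label{MainModal}
For a monotone non-iterative logic $L$, the following are equivalent:
\begin{description}
\item[$(i)$] $L$ has ULIP;
\item[$(ii)$] $L$ has LIP;
\item[$(iii)$] $\cP(L)$ is empty or a basic class.
\end{description}
In that case the uniform Lyndon interpolants of a formula can be chosen of depth
at most that of the formula. Exactly $87$ consistent logics satisfy these
conditions.
\end{theorem}

By Lemma~\ref{Completeness}, the logics in $(iii)$ are precisely
\begin{equation}\label{List}
\mathsf{M}+\{\Box\top\wedge\Dia\top\to\gamma:\gamma\in\Gamma\}+\Delta,
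\end{equation}
where $\Gamma$ is $\{\bot\}$ or one of the $21$ sets of axioms from
Figure~\ref{Basic}, and $\Delta\subseteq\{\Box\top,\Dia\top\}$. Here $\Box\top$
excludes $\zero$ and $\Dia\top$ excludes $\one$. These are $22\cdot4=88$ distinct
logics, and only the one with $\cG(L)=\varnothing$ is inconsistent.

\begin{theorem}\label{MainCond}
For a monotone non-iterative logic $L$, the logic $L^{\cond}$ has ULIP iff it
has LIP iff one of the following holds:
\begin{description}
\item[$(a)$] $\cP(L)$ is one of $\varnothing$, $\cD_{\infty,\infty}$, $\cT$,
$\cT^d$, $\cFT$, $\cFT^d$, $\cI$;
\item[$(b)$] $\cP(L)$ is $\cD_{1,\infty}$ or $\cF_\infty$, and $\one\subseteq\cG(L)$;
\item[$(c)$] $\cP(L)$ is $\cD_{\infty,1}$ or $\cF_\infty^d$, and $\zero\subseteq\cG(L)$;
\item[$(d)$] $\cP(L)$ is $\cD_{1,1}$ or $\cF_1$, and $\zero\cup\one\subseteq\cG(L)$.
\end{description}
This gives exactly $37$ consistent conditional logics. Moreover, $L^{\cond}$ has
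UIP whenever $L$ has LIP.
\end{theorem}

The four cases contribute $28+4+4+2=38$ logics, one of them inconsistent.
Different logics have different conditional versions, as will be seen in
Subsection~\ref{NegCond}.

\begin{corollary}
Given a finite set $\Gamma$ of modal formulas of depth at most one, it is
decidable whether $\mathsf{M}+\Gamma$ has ULIP, and whether its conditional
version has ULIP.
\end{corollary}
\begin{proof}
By Lemma~\ref{Completeness}, provability in $\mathsf{M}+\Gamma$ is decidable,
uniformly in $\Gamma$. So one can test whether $\mathsf{M}+\Gamma$ and a logic
from \eqref{List} prove each other's axioms.
\end{proof}

\section{Uniform Lyndon Interpolation}\label{Positive}
We first reduce interpolation to a property of $\cG(L)$, and then verify this
property for the classes in Theorems~\ref{MainModal} and~\ref{MainCond}.

\begin{definition}
A \emph{problem} $(f,g,R)$ in a class of games consists of two games $(X,o,f)$
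and $(Y,o',g)$ of the class and a relation $R\subseteq X\times Y$ containing
$(o,o')$. Let $U$ be the disjoint union $R\sqcup X\sqcup Y$. For $A\subseteq X$
and $B\subseteq Y$ define the following subsets of $U$:
\[
A^{\ell}=A\cup(R\cap(A\times Y)),\qquad B^{r}=B\cup(R\cap(X\times B)).
\]
Let $S$ and $S'$ be sets of sorts.
\begin{itemize}
\item The problem is \emph{$(S,S')$-compatible} if $R$ meets $A\times B$ whenever
$s\in S$, $\bar s\in S'$, $A\in f^s$ and $B\in g^{\bar s}$.
\item An \emph{$(S,S')$-amalgam} is a game $(U,(o,o'),h)$ such that
$A^\ell\in h^s$ for all $s\in S$, $A\in f^s$, and $B^r\in h^s$ for all
$s\in S'$, $B\in g^s$.
\end{itemize}
We omit $(S,S')$ when $S=S'=\{\Box,\Dia\}$. The class has the \emph{amalgamation
property (AP)} if it contains an amalgam of each of its compatible problems. It
has the \emph{sorted AP} if, for all $S$ and $S'$, it contains an
$(S,S')$-amalgam of each of its $(S,S')$-compatible problems.
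\end{definition}

In a compatible problem, $R[A]\in g^s$ for $A\in f^s$, and $R^{-1}[B]\in f^s$ for
$B\in g^s$. The \emph{copy of $f$} is its minor along the map $X\to U$ that sends
$o$ to $(o,o')$ and fixes the other points. It meets all the requirements on the
sets $A^\ell$. The copy of $g$ is defined in the same way.

\begin{theorem}\label{General}
\begin{description}
\item[$(i)$] If $\cG(L)$ has the sorted AP, then $L^{\cond}$ has ULIP.
\item[$(ii)$] If $\cG(L)$ has the AP, then $L^{\cond}$ has UIP, and $L$ has ULIP
with interpolants of depth at most that of the given formula.
\end{description}
\end{theorem}
\begin{proof}
$(i)$ Every formula has a negation normal form with the same literals and depth,
built from literals, $\top$ and $\bot$ by $\wedge$, $\vee$, $\Box_\gamma$ and
$\Dia_\gamma$. Antecedents are left untouched, and the subformulas outside
antecedents are called \emph{components}. We use induction on the depth $n$ of
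$\phi$, which we take in this form. Fix $Q\subseteq\lit(\phi)$.

Let $\gamma$ be the antecedent of a component of $\phi$. Call $\Box_\gamma$
\emph{shared} if $\neg\gamma$ is equivalent to a $Q$-formula, and call
$\Dia_\gamma$ shared if $\gamma$ is. Let $\Theta_k$ consist of the formulas built
from $Q\cup\{\top,\bot\}$ by $\wedge$, $\vee$ and shared operators, the latter
nested at most $k$ times. Up to equivalence $\Theta_k$ is finite, and by
\eqref{Polarity} its members are equivalent to $Q$-formulas. Let $\theta$ be a
$Q$-formula equivalent to the conjunction of the consequences of $\phi$ in
$\Theta_n$. Then $\vdash\phi\to\theta$.

Suppose that $\lit(\phi)\cap\lit(\psi)\subseteq Q$ and $\nvdash\theta\to\psi$. Let
$\chi$ be the negation normal form of $\neg\psi$. We have to show that
$\phi\wedge\chi$ has a model. Take a model $(W_2,N^2)$ with a point $y_0$
satisfying $\theta\wedge\chi$, and let $\eta\in\Theta_n$ be the disjunction of
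the members of $\Theta_n$ that are false at $y_0$. As $\nvdash\theta\to\eta$, we
have $\nvdash\phi\to\eta$. Take a model $(W_1,N^1)$ with a point $x_0$ satisfying
$\phi\wedge\neg\eta$. Let $R_k$ be the set of pairs $(x,y)\in W_1\times W_2$ such
that every member of $\Theta_k$ true at $x$ is true at $y$. Then
$(x_0,y_0)\in R_n\subseteq\dots\subseteq R_0$.

For an index $c$, let $S_c$ be the set of sorts $s$ such that $\phi$ has a
component $s_\gamma\alpha$ with $\gamma\in c$. Define $S'_c$ from $\chi$ in the
same way.

\medskip\noindent\emph{Claim.} If $(x,y)\in R_k$ and $k\geq1$, then
$(N^1_c(x),N^2_c(y),R_{k-1})$ is $(S_c,S'_c)$-compatible.

\medskip
Let $s_\gamma\alpha$ and $\bar s_{\gamma'}\alpha'$ be components of $\phi$ and
$\chi$, respectively, with $\gamma,\gamma'\in c$. If $s=\Dia$, then
\eqref{Polarity} gives $\lit(\gamma)\subseteq\lit(\phi)$ and
$\lit(\gamma')\subseteq\lit(\psi)$. The induction hypothesis for $\gamma$ and
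$Q\cap\lit(\gamma)$ provides a $Q$-formula between the equivalent formulas
$\gamma$ and $\gamma'$. If $s=\Box$, the same argument applies to $\neg\gamma$ and
$\neg\gamma'$. In both cases $s_\gamma$ is shared. Now let $A\in N^1_c(x)^s$ and
\[
\beta=\bigvee_{a\in A}\bigwedge\{\zeta\in\Theta_{k-1}:\zeta\text{ is true at }a\}.
\]
The truth set of $\beta$ in $W_1$ includes $A$, and in $W_2$ it equals
$R_{k-1}[A]$. The formula $s_\gamma\beta\in\Theta_k$ is true at $x$, hence at $y$.
So $R_{k-1}[A]$ is an $s$-set of $N^2_c(y)$ and meets all its $\bar s$-sets. This
proves the claim.

Define a model on $W=R_0\sqcup W_1\sqcup W_2$. The points of $W_1$ and $W_2$ keep
their valuations and games. At $(x,y)\in R_0$, make true all literals of
$\lit(\phi)$ that are true at $x$ and all literals of $\lit(\chi)$ that are true
at $y$. A conflict would give a literal of $\lit(\phi)\cap\lit(\psi)\subseteq Q$
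that is true at $x$ and false at $y$, which is impossible. Let $k\leq n$ be
largest with $(x,y)\in R_k$. If $k\geq1$, let $N_c(x,y)$ be an
$(S_c,S'_c)$-amalgam in $\cG(L)$ of the problem in the claim. If $k=0$, let it be
the copy of $N^2_c(y)$ with base $(x,y)$. We have:
\begin{itemize}
\item a component of $\chi$ that is true at $y$ in $W_2$ is true in $W$ at $y$ and
at all $(x,y)\in R_0$;
\item a component of $\phi$ of depth $m$ that is true at $x$ in $W_1$ is true in
$W$ at $x$ and at all $(x,y)\in R_m$.
\end{itemize}
Both are proved by induction on the component, and only the modal step needs
comment. Let the component $s_c\alpha$ of $\phi$ have depth $m$ and be true at $x$,
and let $A$ be the truth set of $\alpha$ in $W_1$. By the induction hypothesis
$\alpha$ remains true on $A$, so $s_c\alpha$ remains true at $x$. If
$(x,y)\in R_m$, then $N_c(x,y)$ is an amalgam along a relation included in
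$R_{m-1}$. Hence $\alpha$ is true on its $s$-set $A^\ell$, and $s_c\alpha$ is true
at $(x,y)$. For $\chi$ use the sets $B^r$, which have the right sort for $k=0$ as
well. Thus $\phi\wedge\chi$ is true at $(x_0,y_0)$.

$(ii)$ For $L$, declare both $\Box$ and $\Dia$ shared and take
$S_c=S'_c=\{\Box,\Dia\}$. The same proof then uses only the AP, and $\theta$ has
depth at most $n$. For UIP of $L^{\cond}$, read $\lit\cup\,\neg\lit$ for $\lit$.
If $S_c$ and $S'_c$ are both nonempty, the induction hypothesis shows that the
formulas in $c$ are equivalent to a $Q$-formula. Since $Q=\neg Q$, both $\Box_c$
and $\Dia_c$ are shared, the problem in the claim is compatible, and the AP
applies. If $S_c$ or $S'_c$ is empty, the copy of one of the two games is an
$(S_c,S'_c)$-amalgam.
\end{proof}

\subsection{Modal logics}
The next lemma completes a partially specified game without creating new
disjoint sets of the same sort.

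\begin{lemma}\label{Completion}
Let $\cU^\Box$ and $\cU^\Dia$ be nonempty upward closed families on a finite set
$U$, such that every member of one meets every member of the other. For any base
there is a proper game $h$ on $U$ such that, for both sorts $s$,
$\cU^s\subseteq h^s$ and any two disjoint $s$-sets of $h$ belong to $\cU^s$.
\end{lemma}
\begin{proof}
Write $D^c=U\setminus D$. Consider the sets $D$ such that $D\in\cU^s$ and
$D^c\notin\cU^s$ for some $s$. Any two of them meet: for different sorts by
assumption, and for the same sort by upward closure. Extend them to a maximal
family $m$ of pairwise intersecting nonempty sets. Such a family is upward closed
and contains exactly one set of each complementary pair. Define $h$ by the case
$s=\Box$ of
\[
D\in h^s\quad\text{iff}\quad D\in\cU^s\ \text{ or }\ (D\in m\text{ and }D^c\notin\cU^{\bar s}).
\]
The case $s=\Dia$ follows by taking complements, because $D\in\cU^\Dia$ implies
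$D^c\notin\cU^\Box$. If an $s$-set $D$ is disjoint from another one, then
$D^c\in h^s$. Suppose that $D\notin\cU^s$. Then $D\in m$, so $D^c\notin m$, and
hence $D^c\in\cU^s$. But then $D^c$ is one of the sets that were put into $m$ at
the start, a contradiction.
\end{proof}

\begin{theorem}\label{AP}
If $\cP(L)$ is empty or a basic class, then $\cG(L)$ has the AP.
\end{theorem}
\begin{proof}
Let $(f,g,R)$ be compatible. If $\varnothing$ is an $s$-set of one of the games,
then it is an $s$-set of the other. So both games are in $\zero$ or both are in
$\one$, and the game on $U$ of the same kind is an amalgam.

Assume that both are proper. Let $\cU^s$ be the upward closure of the sets $A^\ell$
and $B^r$ with $A\in f^s$ and $B\in g^s$. By compatibility, every member of
$\cU^\Box$ meets every member of $\cU^\Dia$. The amalgams are the games $h$ with
$\cU^s\subseteq h^s$ for both $s$, and $h=\cU^\Box$ is one of them. By duality it
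suffices to treat the following classes.

\emph{The classes $\cD_{i,j}$.} Among at most three generators of $\cU^s$, all but
at most one come from the same game, say $f$. If $B^r$ is the remaining one, then
$R^{-1}[B]\in f^s$, and $A^\ell\cap B^r=\varnothing$ implies
$A\cap R^{-1}[B]=\varnothing$. Hence, for $k=2,3$, if $\cU^s$ has $k$ pairwise
disjoint members, then so has $f^s$ or $g^s$. The game of Lemma~\ref{Completion}
is therefore in $\cD_{i,j}$.

\emph{The classes $\cJ$ and $\cT$.} Take $h=\cU^\Box$. In $\cJ$, a point of
$A_1\cap A_2\cap R^{-1}[B]$ gives a point of $A_1^\ell\cap A_2^\ell\cap B^r$, and the
other triples of generators are symmetric or trivial. In $\cT$, every generator
contains $(o,o')$.

\emph{The classes $\cF_i$, $\cFT$ and $\cI$.} Let $f=\up E$ and $g=\up F$.
Compatibility says that $R'=R\cap(E\times F)$ projects onto $E$ and onto $F$. For
every $R''\subseteq R'$ with these projections, $\up R''$ is an amalgam. We take
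$R''=R'$, except for $\cF_2$ with $|E|=|F|=2$. In that case $R'$ includes a
bijection between $E$ and $F$, which we take as $R''$.
\end{proof}

\subsection{Conditional logics}
\begin{theorem}\label{SortedAP}
If one of the conditions $(a)$--$(d)$ of Theorem~\ref{MainCond} holds, then
$\cG(L)$ has the sorted AP.
\end{theorem}
\begin{proof}
If $S$ or $S'$ is empty, use a copy. If both contain both sorts, use
Theorem~\ref{AP}. The list $(a)$--$(d)$ is closed under duality, and $f$ and $g$
can be interchanged. So we may assume that $S'=\{\Box\}$. The case $S=\{\Dia\}$
follows from the case $S=\{\Box,\Dia\}$, since the compatibility conditions are the
same. Two cases remain.

\emph{The case $S=\{\Box\}$.} If $\one\subseteq\cG(L)$, let all subsets of $U$ be
$\Box$-sets. If one of the games is in $\zero$, take the copy of the other.
Otherwise both games are proper and $(a)$ or $(c)$ holds. For $\cT$, $\cFT$ and
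$\cI$ take $\up\{(o,o')\}$. The other nonempty classes in $(a)$ and $(c)$ contain
the game whose $\Box$-sets are all nonempty subsets of $U$, and we take that game.

\emph{The case $S=\{\Box,\Dia\}$.} Compatibility says that $R^{-1}[B]\in f$ for all
$B\in g$. If $g\in\zero$ or $f\in\one$, take the copy of $f$. Otherwise,
compatibility forces both games to be proper. Define $\cU^\Box$ as before, and let
$\cU^\Dia$ be generated only by the sets $A^\ell$ with $A\in f^\Dia$. Again every
member of one family meets every member of the other.
\begin{itemize}
\item For $\cD_{i,j}$ with $i,j\in\{1,\infty\}$, use Lemma~\ref{Completion}. If
$j=1$, any two members of $\cU^\Dia$ meet, as this holds in $f^\Dia$. If $i=1$,
any two members of $\cU^\Box$ meet, because $A$ meets $R^{-1}[B]$ for $A\in f$ and
$B\in g$.
\item For $\cT$, take $h=\cU^\Box$.
\item For $\cT^d$, $\cF_\infty^d$ and $\cFT^d$, take $h^\Dia=\cU^\Dia$. Its members
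contain the base if those of $f^\Dia$ do, and it equals $\up E^\ell$ if
$f^\Dia=\up E$.
\item For $\cF_\infty$, $\cF_1$, $\cFT$ and $\cI$, let $f=\up E$ and $g=\up F$. As
$E\subseteq R^{-1}[F]$, the relation $R$ includes the graph $G$ of a function from
$E$ to $F$. For the last two classes choose $G$ to contain $(o,o')$. Take
$h=\up G$.\qedhere
\end{itemize}
\end{proof}

Theorems~\ref{General}, \ref{AP} and~\ref{SortedAP} give all the positive
statements of Theorems~\ref{MainModal} and~\ref{MainCond}.

\section{Negative Results}\label{Negative}
It remains to show that no other logic in the two families has LIP. In
Subsections~\ref{NegShrink}--\ref{NegMovable} we assume that $L$ has LIP and that
$\cP=\cP(L)$ is nonempty, and we prove that $\cP$ is a basic class. We use the
following consequences of \eqref{Recognize} for a proper game.
\begin{description}
\item[$(m1)$] If it has $n$ pairwise disjoint $\Box$-sets, then $\gOr_n$ is a
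minor of it. Dually, $n$ pairwise disjoint $\Dia$-sets give $\gAnd_n$.
\item[$(m2)$] If it has decisive sets $D_1,D_2,D_3$ without a common point, then
$\gMaj$ is a minor of it: send each point $x$ to some $i$ with $x\notin D_i$.
\item[$(m3)$] If $A_1,A_2$ are $\Box$-sets and $A_1\cap A_2$ is a $\Dia$-set but not
a $\Box$-set, then $\gStar_2$ is a minor of it, up to the choice of the base: send
$A_1\cap A_2$ to $a$, $A_1\setminus A_2$ to $b_1$, and the rest to $b_2$.
\end{description}

\subsection{From interpolation to amalgamation}\label{NegShrink}
An interpolant may have large depth and may thereby distinguish the base from the
other points. For this reason the AP is obtained in stages. Call
$(X,o,f)\in\cP$ \emph{movable} if $(X,x,f)\in\cP$ for all $x\in X$. Put
$f_x=\{A\in f:x\in A\}$, so that $A\in f_x^\Dia$ iff $x\in A$ or $A\in f^\Dia$. Call
$f$ \emph{reflexively movable} if $f=f_o$ and $(X,x,f_x)\in\cP$ for all $x\in X$.
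A pair $f,g\in\cP$ is \emph{good} if $g$ is movable or both games are reflexively
movable.

\begin{lemma}\label{Necessity}
If $f,g$ is a good pair, then every compatible problem $(f,g,R)$ has an amalgam
in $\cP$.
\end{lemma}
\begin{proof}
Take labels $\delta_x$ for $X$ and $\varepsilon_y$ for $Y$ in disjoint sets of
variables, and new variables $p_x$ for $x\in X$. Put
\begin{align*}
\xi_x&=\delta_x\wedge p_x, &
\phi&=\xi_o\wedge\bigwedge_s\bigwedge_{A\in f^s}s\,\xi_A,\\
\eta_y&=\varepsilon_y\wedge\bigwedge_{x:(x,y)\notin R}\neg p_x, &
\chi&=\eta_{o'}\wedge\bigwedge_s\bigwedge_{B\in g^s}s\,\eta_B.
\end{align*}
Suppose that $\phi\wedge\chi$ is true at a point $w$ of a model. Each point
satisfies at most one $\xi_x$ and at most one $\eta_y$, and if it satisfies both,
then $(x,y)\in R$. Send it to $(x,y)$ in that case, to $x$ if it satisfies only
$\xi_x$, to $y$ if it satisfies only $\eta_y$, and anywhere in $U$ otherwise. The
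minor of $N(w)$ along this map is an amalgam. It has sets of both sorts, so it is
in $\cP$.

It remains to refute $L\vdash\phi\to\neg\chi$. A Lyndon interpolant $\theta$ of this
implication has no literals other than the $p_x$. Build a model on $X\sqcup Y$ in
which $\delta_x$ is true at $x$, $\varepsilon_y$ is true at $y$,
$[\![p_x]\!]=\{x\}\cup R[\{x\}]$, $N(o)=f$ and $N(o')=g$. Whatever the other games
are, $\phi$ is true at $o$ and $\chi$ is true at $o'$. Call $D\subseteq X\sqcup Y$
\emph{closed} if $R[D\cap X]\subseteq D$. We choose the other games so that
\begin{equation}\label{Transfer}
\text{if $D$ is closed, $(x,y)\in R$ and $D\in N(x)^s$, then }D\in N(y)^s.
\end{equation}
Then induction on the negation normal form of $\theta$ shows that $[\![\theta]\!]$ is
closed. It contains $o$, hence $o'$, which contradicts $L\vdash\theta\to\neg\chi$.

By compatibility, $D\cap X\in f^s$ implies $D\cap Y\in g^s$ for closed $D$. If both
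games are reflexively movable, this gives \eqref{Transfer} for $N(x)=f_x$ and
$N(y)=g_y$. If $g$ is movable, put $N(y)=g$ for all $y\in Y$, which gives
\eqref{Transfer} for $x=o$. If $x\neq o$ has no $R$-successor, put
$N(x)=\up\{x\}$. Otherwise choose a successor $y_x$, and let $N(x)$ be the minor of
$(Y,y_x,g)$ along the map that sends $y_x$ to $x$ and fixes the other points. The
preimage of a closed set $D$ under this map is included in $D\cap Y$, so
\eqref{Transfer} holds for $x$.
\end{proof}

\begin{lemma}[Shrinking]\label{Shrinking}
Let $(X,o,f)$, $(Y,o',g)$ be a good pair. Let $E_y\subseteq X$, for $y\in Y$, be
nonempty sets such that $o\in E_{o'}$ and $\bigcup_{y\in B}E_y\in f^s$ for all $s$
and $B\in g^s$. Then there are $h\in\cP$, a base-preserving map $\pi$ with
$\pi h=f$, and pairwise disjoint sets $D_y\subseteq\pi^{-1}E_y$, such that $D_{o'}$
contains the base of $h$ and $\bigcup_{y\in B}D_y\in h^s$ for all $s$ and
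$B\in g^s$.
\end{lemma}
\begin{proof}
The problem with $R=\{(x,y):x\in E_y\}$ is compatible. Let $h$ be an amalgam and
$D_y=\{y\}^r$. Let $\pi$ send $(x,y)$ and $x$ to $x$, and $y$ to a point of $E_y$.
Since $A^\ell\subseteq\pi^{-1}A$, we have $\pi h=f$ by \eqref{Recognize}.
\end{proof}

We say that $h$ results from \emph{shrinking the sets $E_y$ by $g$}. Afterwards we
keep the names of subsets of $X$ for their preimages, which have the same sorts
and satisfy the same inclusions and disjointness relations.

\begin{lemma}\label{Base}
\begin{description}
\item[$(i)$] Suppose $\cP\nsubseteq\cT$. For every $f\in\cP$ and $A\in f$ there are
$h\in\cP$ and a base-preserving $\pi$ with $\pi h=f$, such that $\pi^{-1}A$ includes
a $\Box$-set that avoids the base. The dual holds if $\cP\nsubseteq\cT^d$.
\item[$(ii)$] Either $\cP\subseteq\cT$, or $\cP\subseteq\cT^d$, or all games in $\cP$
are movable.
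\end{description}
\end{lemma}
\begin{proof}
$(i)$ Some game in $\cP$ has a $\Box$-set avoiding its base. Collapsing this set to
$y$ and its complement to $o'$ gives $\gOr_2$ or $\up\{y\}$. Let $g=\gOr_2$ if this
game is in $\cP$. It is movable by symmetry. Otherwise let $g=\up\{y\}$, which is
movable as well. In this second case all $\Box$-sets of games in $\cP$ are
decisive, by $(m1)$. In both cases we can shrink $E_{o'}=X$ and $E_y=A$ by $g$, and
$D_y$ is the required set.

$(ii)$ Suppose that the first two alternatives fail, and let $f\in\cP$. Apply $(i)$
and its dual successively to the preimages of all $\Box$-sets and $\Dia$-sets of
$f$. This gives $h$ and $\pi$ with $\pi h=f$ such that, for each $A\in f^s$, the set
$\pi^{-1}A$ is still an $s$-set after the base is removed. Change the value of $\pi$
at the base to any $x\in X$. By \eqref{Recognize}, the new minor is $(X,x,f)$.
\end{proof}

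\begin{lemma}\label{Stars}
If all pairs in $\cP$ are good and $\gStar_2\in\cP$, then $\gStar_n\in\cP$ for all
$n\geq1$.
\end{lemma}
\begin{proof}
The game $\gStar_1$ is a minor of $\gStar_2$. In $\gStar_n$, shrink $E_a=\{a\}$ and
$E_{b_1}=E_{b_2}=\{a,b_n\}$ by $\gStar_2$. Modify $\pi$ by sending the points of
$\pi^{-1}\{b_n\}\setminus D_{b_1}$ to a new point $b_{n+1}$. The preimages of
$\{a,b_n\}$ and $\{a,b_{n+1}\}$ include the $\Box$-sets $D_a\cup D_{b_1}$ and
$D_a\cup D_{b_2}$, respectively. The preimages of the other minimal $\Box$-sets and
of the two minimal $\Dia$-sets are as before. So the minor is $\gStar_{n+1}$.
\end{proof}

\subsection{Modal logics: the reflexive case}
\begin{theorem}\label{Reflexive}
If $\cP\subseteq\cT$, then $\cP$ is $\cI$, $\cFT$ or $\cT$.
\end{theorem}
\begin{proof}
If also $\cP\subseteq\cT^d$, then $\cP=\cI$. Suppose not, and let $(X,o,f)\in\cP$.
The set $\{o\}$ is a $\Dia$-set. By Lemma~\ref{Base}$(i)$ there are $h$ and $\pi$
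with $\pi h=f$, and a $\Dia$-set $D\subseteq\pi^{-1}\{o\}$ avoiding the base $e$ of
$h$. Let $\pi'$ agree with $\pi$, except that $\pi'(e)=x$ for a given $x\in X$. We
check that $\pi'h=f_x$. If $x\in A$, then $\pi'^{-1}A$ includes $\pi^{-1}A$ and the
$\Dia$-set $\{e\}$. If $A\in f^\Dia$, then $\pi'^{-1}A$ includes $D$ when $o\in A$,
and includes $\pi^{-1}A$ when $o\notin A$. So \eqref{Recognize} applies.

Thus all games in $\cP$ are reflexively movable, and all pairs are good. Applying
$f\mapsto f_x$ repeatedly to $\up\{o\}$, we obtain $\cFT\subseteq\cP$.

Suppose that $\cP\neq\cFT$. Then some game has two $\Box$-sets whose intersection is
not a $\Box$-set. The intersection contains the base, so it is a $\Dia$-set. By
$(m3)$ and Lemma~\ref{Stars}, all $\gStar_n$ are in $\cP$. Now let $(Z,o,t)\in\cT$
have the $\Box$-sets $A_1,\dots,A_n$ and the $\Dia$-sets $B_1,\dots,B_m$. Consider
$\gStar_n$, the game $\gAnd_{m+1}$ on $\{0,\dots,m\}$ with base $0$, and
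\[
R=\{(a,0)\}\cup\{(b_i,j):1\leq i\leq n,\ 1\leq j\leq m\}.
\]
This problem is compatible, so it has an amalgam in $\cP$. Send $(a,0)$, $a$ and $0$
to $o$. For $i,j\geq1$, send $(b_i,j)$ into $A_i\cap B_j$, $b_i$ into $A_i$, and $j$
into $B_j$. The preimage of $A_i$ includes $\{a,b_i\}^\ell$, and that of $B_j$
includes $\{j\}^r$. Hence the minor is $t$, and $\cP=\cT$.
\end{proof}

\subsection{Modal logics: the movable case}\label{NegMovable}
In this subsection all games in $\cP$ are movable. Then all pairs are good, and
bases can be ignored, since they can be chosen as each construction requires.
Note that if $H$ and $H'$ are decisive in $f$ and $g$, respectively, then
$(f,g,H\times H')$ is compatible.

\begin{theorem}\label{Majority}
If $\gMaj\in\cP$, then $\cP=\cD_{i,j}$ for some $i,j\in\{1,2,\infty\}$.
\end{theorem}
\begin{proof}
First we show that for every $n$, some game in $\cP$ has decisive sets
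$H_1,\dots,H_n$ such that no point lies in three of them. For $n=3$ take $\gMaj$.
Given such a game for $n\geq3$, amalgamate it with itself along $H_n\times H_n$. A
point of $H_n$ lies in at most one other $H_k$. So no point of the amalgam lies in
three of the $2n-2>n$ decisive sets $H_k^\ell$, $H_k^r$ with $k<n$.

Let $i=1$ if $\gOr_2\notin\cP$, let $i=\infty$ if $\gOr_3\in\cP$, and let $i=2$
otherwise. Define $j$ dually. By $(m1)$, $\cP\subseteq\cD_{i,j}$. For the converse,
let $t\in\cD_{i,j}$ be a game on $Z$. Let $V$ be the disjoint union of $t^\Box$ and
$t^\Dia$, so that each $v\in V$ is a nonempty subset of $Z$ marked with a sort. Let
$K$ be the set of unordered pairs of disjoint members of $V$. The two members of
such a pair have the same sort. Call $F\subseteq K$ \emph{attained} if $\cP$
contains a game on $Z\sqcup F$ in which, for each $v\in V$, the set
\[
v_F=v\cup\{e\in F:v\in e\}
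\]
has the sort of $v$. By \eqref{Recognize}, it suffices to show that $\varnothing$ is
attained.

The set $K$ is attained. Indeed, take a game with decisive sets $H_v$, $v\in V$, no
three of which have a common point. If a point lies in $H_v\cap H_{v'}$ with
$\{v,v'\}\in K$, send it to $\{v,v'\}$. Any other point $x$ can be sent to a point
of $Z$ that belongs to all $v$ with $x\in H_v$. The preimage of $v_K$ then includes
$H_v$.

Now let $F$ be attained by $f$, and let $e=\{v,v'\}\in F$. We show that
$F'=F\setminus\{e\}$ is attained. By duality assume that $v$ and $v'$ have the sort
$\Box$, so that $i\neq1$. If $i=\infty$, shrink $v_F$, $v'_F$ and $Z\sqcup F$ by
$\gOr_3$. If $i=2$, then $Z\setminus(v\cup v')\notin t$, so $v\cup v'\in t^\Dia$.
Being also in $t$, this union meets all members of $t^\Dia$. Hence, marked with
$\Dia$, it occurs in no pair of $K$, and so $v\cup v'$ is a $\Dia$-set of $f$. We can
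therefore shrink $v_F$ and $v'_F$ by $\gOr_2$.

In both cases we get $h$ and $\pi$ with $\pi h=f$, and disjoint $\Box$-sets
$D\subseteq\pi^{-1}v_F$ and $D'\subseteq\pi^{-1}v'_F$. Modify $\pi$ on
$\pi^{-1}\{e\}$, sending the points in $D$ into $v$ and the other points into $v'$.
The new map takes values in $Z\sqcup F'$. The preimages of $v_{F'}$ and $v'_{F'}$
include $D$ and $D'$. For every other $u\in V$ we have $u_{F'}=u_F$, and its preimage
has not decreased. So $F'$ is attained.
\end{proof}

\begin{lemma}\label{Both}
If $\gOr_2,\gAnd_2\in\cP$, then $\gMaj\in\cP$.
\end{lemma}
\begin{proof}
An amalgam of $\gOr_2$ and $\gAnd_2$ along the full relation has disjoint $\Box$-sets
$P_1,P_2$ and disjoint $\Dia$-sets $Q_1,Q_2$. The sets $P_1\cup Q_1$ and
$P_2\cup Q_1$ are decisive, and their intersection avoids $Q_2$. Shrinking
$P_1\cup Q_1$ and the whole set by $\gOr_2$ gives disjoint $\Box$-sets
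$A_1\subseteq P_1\cup Q_1$ and $A$. Shrinking $P_2\cup Q_1$ and $A$ by $\gOr_2$ then
gives disjoint $\Box$-sets $A_2\subseteq P_2\cup Q_1$ and $A_3\subseteq A$. Now $A_3$
avoids $A_1$ and $A_2$, and the decisive set $H=Q_2\cup A_3$ avoids $A_1\cap A_2$. So
every point lies in at most two of the $A_k$, and every point of $H$ in at most one.

Dually, some game has $\Dia$-sets $B_1,B_2,B_3$ and a decisive set $H'$ with the same
two properties. In an amalgam of the two games along $H\times H'$, every point lies
in at most two of the six sets $A_k^\ell$, $B_k^r$. Hence the three decisive sets
$A_k^\ell\cup B_k^r$ have no common point, and $(m2)$ applies.
\end{proof}

\begin{theorem}\label{NoMajority}
If $\gMaj\notin\cP$ and $\gOr_2\notin\cP$, then $\cP$ is $\cF_1$, $\cF_2$,
$\cF_\infty$ or $\cJ$.
\end{theorem}
\begin{proof}
By $(m1)$ all $\Box$-sets are decisive, and then $\cP\subseteq\cJ$ by $(m2)$. Thus the
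intersection of two $\Box$-sets is always a $\Dia$-set.

If $\gAnd_3\in\cP$, then all $\gAnd_m$ are in $\cP$. Indeed, for a point $x$ of
$\gAnd_m$, shrinking $\{x\}$, $\{x\}$ and the whole set by $\gAnd_3$ gives a game with
$m+1$ pairwise disjoint $\Dia$-sets. Also, $\up E\in\cP$ iff $\gAnd_{|E|}\in\cP$. So if
$\cP\subseteq\cF_\infty$, then $\cP$ is $\cF_1$, $\cF_2$ or $\cF_\infty$.

Assume that $\cP\nsubseteq\cF_\infty$. By $(m3)$ and Lemma~\ref{Stars}, all $\gStar_n$
are in $\cP$. Two copies of $\gStar_3$ and the relation
$\{(a,b_k),(b_k,a):k=1,2,3\}$ form a compatible problem. In an amalgam, the sets
\[
\{a,b_k\}^\ell\cap\{a,b_k\}^r=\{(a,b_k),(b_k,a)\}
\]
are three pairwise disjoint $\Dia$-sets. So $\gAnd_3$, and hence every $\gAnd_m$, is
in $\cP$.

An \emph{$(n,m)$-pattern} is a game in $\cP$ with $\Box$-sets $A_1,\dots,A_n$ and
pairwise disjoint $\Dia$-sets $B_1,\dots,B_m$, such that every point lies in at most
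three of the $A_k$, and every point of $B_1\cup\dots\cup B_m$ in at most one. The game
$\gAnd_m$ gives a $(1,m)$-pattern. Given an $(n,m+1)$-pattern, shrink $E_a=B_{m+1}$
and $E_{b_1}=E_{b_2}=A_n$ by $\gStar_2$, which is allowed because $A_n$ is decisive.
Drop $B_{m+1}$ from the list, and replace $A_n$ by the two $\Box$-sets
$D_a\cup D_{b_1}$ and $D_a\cup D_{b_2}$. A point of $D_a\subseteq B_{m+1}$ lies in none
of $B_1,\dots,B_m$ and in at most one of $A_1,\dots,A_{n-1}$. A point outside $D_a$
lies in at most one of the two new sets, and only if it lies in $A_n$. So the result
is an $(n+1,m)$-pattern, and patterns exist for all $n,m\geq1$.

Finally, let $t\in\cJ$ have the $\Box$-sets $A'_1,\dots,A'_n$ and the $\Dia$-sets
$B'_1,\dots,B'_m$. Any three $A'_k$ have a common point, and each $A'_k$ meets each
$B'_l$. So there is a map from an $(n,m)$-pattern that sends each $A_k$ into $A'_k$ and
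each $B_l$ into $B'_l$. By \eqref{Recognize}, $t\in\cP$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{MainModal}]
The implication from $(i)$ to $(ii)$ is trivial. The implication from $(iii)$ to $(i)$
and the bound on the depth follow from Theorems~\ref{General} and~\ref{AP}. Assume
$(ii)$ and $\cP\neq\varnothing$, and apply Lemma~\ref{Base}$(ii)$. If $\cP$ is included
in $\cT$ or $\cT^d$, it is basic by Theorem~\ref{Reflexive} or its dual. Otherwise all
its games are movable. If $\gMaj\in\cP$, use Theorem~\ref{Majority}. If not, $\cP$
omits $\gOr_2$ or $\gAnd_2$ by Lemma~\ref{Both}, and Theorem~\ref{NoMajority} or its
dual applies.
\end{proof}

\subsection{Conditional logics}\label{NegCond}
We use the two translations of \cite{AIJ}, which replace $\Box\alpha$ by
$\top\cond\alpha$ and $\gamma\cond\alpha$ by $\Box\alpha$. By induction on derivations,
they take theorems of $L$ to theorems of $L^{\cond}$ and conversely. Neither enlarges
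$\lit$, and the first followed by the second is the identity. It follows that
$L^{\cond}$ determines $L$, and that $L$ has LIP if $L^{\cond}$ has. Two further
obstacles arise from the antecedent. The first is the one found in \cite{AIJ} for
$\mathsf{CKCEM}$, in dual form.

\begin{lemma}\label{ObstacleOne}
If $\cP(L)$ is $\cD_{1,\infty}$, $\cD_{1,1}$, $\cF_\infty$ or $\cF_1$, and
$\one\nsubseteq\cG(L)$, then $L^{\cond}$ does not have LIP.
\end{lemma}
\begin{proof}
All games in $\cG(L)$ validate $(D_1)$, so $L^{\cond}\vdash\Box_rp\to\Dia_rp$. By
\eqref{Polarity}, the variable $r$ cannot occur in a Lyndon interpolant $\theta$.
Substituting a new variable $r'$ for $r$ in $\theta\to\Dia_rp$, we would get
$L^{\cond}\vdash\Box_rp\to\Dia_{r'}p$. But this formula is false at $x$ in a model on
$\{x,y\}$ with $[\![p]\!]=\{x\}$, $N_{[r]}(x)=\up\{x\}$ and $N_{[r']}(x)=\up\{y\}$.
\end{proof}

\begin{lemma}\label{ObstacleTwo}
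If $\cP(L)$ is $\cJ$, $\cF_2^d$ or one of the $\cD_{2,j}$, then $L^{\cond}$ does not
have LIP.
\end{lemma}
\begin{proof}
All games in these classes are movable. Let $S=\{\Box,\Dia\}$ and $S'=\{\Box\}$, and
suppose that $L^{\cond}$ has LIP. We first show that every $(S,S')$-compatible problem
$(f,g,R)$ in $\cP(L)$ has an $(S,S')$-amalgam in $\cP(L)$.

Take $\phi$ and $\chi$ from the proof of Lemma~\ref{Necessity}, omit the conjuncts
$\Dia\eta_B$ from $\chi$, and replace $\Box$, $\Dia$ by $\Box_r$, $\Dia_r$ for a new
variable $r$. As before, a model of $\phi\wedge\chi$ gives the required amalgam. If
there is none, let $\theta$ be a Lyndon interpolant of $\phi\to\neg\chi$, in negation
normal form. Since $\neg r\notin\lit(\neg\chi)$, the literals of $\theta$ are among $r$
and the $p_x$.

If $\Box_\gamma\alpha$ is a component of $\theta$, then $\lit(\gamma)$ contains only
negated variables. In the one-point model whose games are all proper, every
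conditional has the truth value of its consequent. There, the value of $\gamma$ is an
antitone function of the valuation, while that of $r$ is not. Hence
$[\gamma]\neq[r]$.

On $X\sqcup Y$ take the valuation from Lemma~\ref{Necessity}, with $r$ false
everywhere. Put $N_{[r]}(x)=f$ for $x\in X$, $N_{[r]}(y)=g$ for $y\in Y$, and
$N_c(w)=\up\{w\}$ for all $w$ and $c\neq[r]$. Then $\phi$ is true at $o$ and $\chi$ at
$o'$. The operators of index $c\neq[r]$ act as the identity. The operator $\Dia_r$
preserves closed sets, because $(S,S')$-compatibility says that $R[A]\in g^\Dia$ for
$A\in f^\Dia$. So $[\![\theta]\!]$ is closed and contains $o'$, a contradiction.

It remains to give an $(S,S')$-compatible problem without such an amalgam. For
$\cD_{2,j}$ and $\cF_2^d$, let $f$ and $g$ be $\gOr_2$ on $\{1,2\}$ with base $1$, and
let $R=\{(1,1),(1,2)\}$. The $\Box$-sets $\{2\}^\ell$, $\{1\}^r$ and $\{2\}^r$ of an
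amalgam would be pairwise disjoint, which these classes forbid. For $\cJ$, let $f$ be
the proper game on $\{o\}$, let $g$ be $\gStar_2$ with its base moved to $b_1$, and let
$R=\{(o,b_1),(o,b_2)\}$. The $\Box$-sets $\{o\}^\ell$, $\{a,b_1\}^r$ and $\{a,b_2\}^r$ of
an amalgam would have no common point. In both examples $R^{-1}[B]\in f$ for all
$B\in g$, so the problems are $(S,S')$-compatible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{MainCond}]
Each of $(a)$--$(d)$ implies ULIP, by Theorems~\ref{General} and~\ref{SortedAP}, and
ULIP implies LIP. Suppose that $L^{\cond}$ has LIP. Then so has $L$, and $\cP(L)$ is
empty or basic by Theorem~\ref{MainModal}. Lemma~\ref{ObstacleTwo} and its dual exclude
$\cJ$, $\cJ^d$, $\cF_2$, $\cF_2^d$ and the five classes $\cD_{i,j}$ with
$2\in\{i,j\}$. The remaining twelve basic classes are those named in $(a)$--$(d)$, and
Lemma~\ref{ObstacleOne} and its dual give the conditions on $\zero$ and $\one$. Finally,
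if $L$ has LIP, then $L^{\cond}$ has UIP by Theorems~\ref{MainModal}, \ref{AP}
and~\ref{General}.
\end{proof}

\end{document}
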